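# EXACT LOCAL MINIMIZATION OF IMPLICITLY DISCRETE BLACK-BOX PROBLEMS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider black-box problems in which each trial point is replaced, before evaluation, by a nearest point of an unknown discrete set in $\mathbb{R}^n$, $n\ge2$. Vicente proved that a direct search method satisfies, in the limit, part of his conditions for local minimality. We give a randomized method that, if the initial level set is bounded, always stops at a point satisfying all of them exactly.

The method sees only a small part of the set. Suppose that a ball containing the level set is given, and that a fixed multiple of it holds at most $N$ points, with relative spacing at least $N^{-J}$. Suppose also that the relevant neighborhoods hold at most $m$ points and the ball more than $2m$. For fixed $n$ and $\varepsilon>0$, and $mJ\le N^{1-\varepsilon}$, the expected number of black-box calls is $O((mJ)^{1/n}N^{1-1/n})$, even if the objective is chosen after the random draws. For guarantees of this kind, and $m$ above a constant, the bound is optimal in $N$, $m$ and $J$. In the same range every deterministic method needs a number of calls proportional to $N$.

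**Keywords:** Derivative-free optimization, implicitly discrete problems, direct search, nearest-neighbor oracle, worst-case complexity.

**AMS Subject Classification (2020):** 90C56, 90C10, 68Q25, 68U05.

## 1. The problem and its local minimizers

A simulation or a manufacturing process often rounds its input by a rule that the optimizer does not know. Vicente [10] modeled this situation by the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega\cap\mathcal L. \tag{1}$$

Here $\Omega\subset\mathbb R^n$ is arbitrary, and $\mathcal L$ is an unknown closed discrete set whose distance to the points of $\mathbb R^n$ is bounded.

We take $n\ge2$ and write $B(z,\rho)$ for a closed Euclidean ball. Let $P(z)$ be a point of $\mathcal L$ nearest to $z$, with ties settled by any fixed rule. Let $f_\Omega$ equal $f$ on $\Omega$ and $+\infty$ elsewhere. A point is *better* than another if its value of $f_\Omega$ is smaller. A *call* at $z$ returns $P(z)$ and $f_\Omega(P(z))$. A point $x_0\in\Omega\cap\mathcal L$ and its value are given. We count only calls, and all other computations are exact.

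In [10], a point $x_*\in\Omega\cap\mathcal L$ is a local minimizer when there are radii $0<\sigma_{in}<\sigma_{out}$ with

$$f(x_*)\le f(x)\quad\forall x\in R_{out}=P(\partial B(x_*,\sigma_{out}))\cap\Omega, \tag{2}$$

$$P(B(x_*,\sigma_{in})\cap\Omega)=\{x_*\}, \tag{3}$$

$$f(x_*)\le f(x)\quad\forall x\in(\Omega\cap\mathcal L)\setminus R_{out}\ \text{ with }\ \sigma_{in}<\|x-x_*\|<\sigma_{out}. \tag{4}$$

Theorem 3.1 of [10] assumes a bounded level set and dense polling directions, and obtains approximations of (2) and (3) along subsequences. It gives neither (4), nor a stopping rule, nor a bound on the cost. The first two of these are posed there as open issues.

Conditions (2)–(4) hold at every feasible point if $\sigma_{out}$ is small enough, so the radius has to be tied to $\mathcal L$. Let $V(x)$ be the closed Voronoi cell of $x\in\mathcal L$, and put $r(x)=\max_{z\in V(x)}\|z-x\|$. We call $x_*\in\Omega\cap\mathcal L$ a **cell minimizer** if no point of $\mathcal L\cap B(x_*,3r(x_*))$ is better than $x_*$.

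A cell minimizer satisfies (2)–(4) with $\sigma_{out}=\frac32r(x_*)$ and $\sigma_{in}=\frac13\operatorname{dist}(x_*,\mathcal L\setminus\{x_*\})$, because $\|P(z)-x_*\|\le2\|z-x_*\|$. The outer sphere encloses the whole cell, so $x_*\notin R_{out}$. Moreover, no Voronoi neighbor of $x_*$ is better than $x_*$, however sparse $\mathcal L$ is.

To measure cost we use a radius $R>0$ and positive integers $N,m,J$ with the following properties.

**(A1)** The ball $B_0=B(x_0,16\sqrt nR)$ contains at most $N$ points of $\mathcal L$, at mutual distances at least $RN^{-J}$. The ball $B(x_0,R)$ contains more than $2m$ of them.

**(A2)** Every $x\in\Omega\cap\mathcal L$ with $f(x)\le f(x_0)$ satisfies $\|x-x_0\|\le R$ and $|\mathcal L\cap B(x,4r(x))|\le m$.

Such numbers exist whenever the level set is bounded. For $\mathcal L=\mathbb Z^n$ one can take $J=1$ and $m$ depending only on $n$. In general the density of $\mathcal L$ may vary greatly from place to place, and no regularity is required of $f$ or $\Omega$.

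The letters $C$ and $c$ denote positive constants that depend only on $n$, and on $\varepsilon$ where it appears.

## 2. A direct search method based on cuts

The method confines its incumbent to a shrinking region by polling along faces of a random mesh. Its basic operation lists the points in a ball. The next lemma is a local version of the reconstruction arguments of Har-Peled, Kumar, Mount and Raichel [6] and of Black and So [4].

**Lemma 2.1.** *Given $z$, $\rho>0$ and an integer $\mu\ge1$, a deterministic procedure with at most $C\mu$ calls finds either $\mu+1$ points of $\mathcal L\cap B(z,3\rho)$, or a set of at most $\mu$ points of $\mathcal L$ containing $\mathcal L\cap B(z,\rho)$.*

*Proof:* Put $B=B(z,\rho)$. If $P(z)\notin B$, then $\mathcal L\cap B$ is empty. Otherwise start with $X=\{P(z)\}$. Every call in $B$ then returns a point of $B(z,3\rho)$.

Cover $\mathbb R^n$ by $C$ closed cones $K$ of angular diameter at most $\pi/4$. For $x\in X$, let $E(x,K)$ consist of the points of $B\cap(x+K)$ having $x$ as a nearest point in $X$. These compact sets cover $B$, and each of them shrinks as $X$ grows.

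While $|X|\le\mu$ and some pair $(x,K)$ is unmarked, call at a point $u\in E(x,K)$ farthest from $x$. If $P(u)\notin X$, add it to $X$. Otherwise, or if $E(x,K)$ is empty, mark the pair. This takes at most $C\mu$ calls.

If $E(x,K)$ contains some $y\in\mathcal L\setminus X$, then $0<\|y-x\|\le\|u-x\|$, and the angle condition gives $\|u-y\|<\|u-x\|=\operatorname{dist}(u,X)$. The call therefore returns a new point. Hence $\mathcal L\cap B\subset X$ once all pairs are marked. ■

**The mesh.** We use a randomly translated dyadic subdivision, a device familiar from Arora [2]. Draw $\omega$ uniformly from $[0,2R)^n$ and set

$$Q_0=x_0-\omega+[-R,3R)^n\ \supset\ B(x_0,R).$$

The translates of $Q_0$ by $4R\mathbb Z^n$ form generation $0$, and each cube has $2^n$ half-open children. A cube $q$ has center $z_q$ and diameter $d_q$.

To *scan* $q$ is to apply Lemma 2.1 to $B(z_q,d_q)$. The cube is *crowded* in the first outcome of the lemma and *resolved* in the second. The outcome does not depend on $f$ or $\Omega$. Note that $B(z_q,3d_q)\subset B_0$ when $q\subset Q_0$.

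**Cuts.** For a crowded cube $G\subset Q_0$, let $\Gamma(G)$ be the union of the boundaries of its children. To *cut* $G$, visit each child. A visit to a cube $q$ scans it and continues as follows.

- If $q$ is crowded, visit those of its children whose closures meet $\Gamma(G)$.
- If $q$ is resolved, scan all cubes of diameter $d_q/32$ that meet $B(z_q,6d_q)$, without visiting them.

The recursion is finite. Indeed, for a crowded $q\subset Q_0$, two points of the finite set $\mathcal L\cap B_0$ are within $6d_q$ of each other.

Let $\mathcal C(G)$ consist of $G$ and the crowded cubes visited, and put $\chi(G)=|\mathcal C(G)|$. A cut takes at most $C\chi(G)$ scans. Let $\chi_k(G)$ count the members of $\mathcal C(G)$ at most $k$ generations below $G$.

**Weights.** The cost of a cut is predicted by sampling. Given an integer $\ell\ge1$, put $\lambda=2^{n\ell}$ and $k=4n\ell$. Consider the subcubes of $G$, at most $k$ generations below it, whose closures meet $\Gamma(G)$. Their number $a$ satisfies

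$$\lambda^{4(n-1)}=2^{k(n-1)}\le a\le C2^{k(n-1)}.$$

Draw $\lambda^2$ of them independently and uniformly, and let $\hat p$ be the fraction that belong to $\mathcal C(G)$. Each membership test takes at most $k$ scans, of the cube and its ancestors. The *weight* of $G$ is $w(G)=a(\hat p+1/\lambda)$.

**Algorithm 2.1 (Direct search with cuts).**

**Step 0 (initialization):** Given $x_0$ and $R>0$, set $\mu=b=1$.

**Step 1 (new attempt):** Forget all points except $x_0$, draw a new $\omega$, and scan $Q_0$. If it is resolved, double $R$ and go to Step 0. Otherwise set $x=x_0$, $U=Q=Q_0$ and $i=0$.

**Step 2 (phase):** Increase $i$ by one. Let $\ell$ be the largest positive integer with $2^{4n(n-1)\ell}\le b/i$, or $\ell=1$ if there is none. Build the tree $\mathcal T$ formed by $Q$ and the crowded cubes that are reached from $Q$ through crowded cubes in fewer than $\ell$ generations. Compute their weights. While $\mathcal T\ne\emptyset$:

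- Choose $G\in\mathcal T$ such that each component of $\mathcal T-G$ carries at most half of $\sum_{q\in\mathcal T}w(q)^3$.
- Cut $G$, and replace $x$ by a best known point of $U$.
- If $x$ lies in a child $G'$ of $G$, set $Q=G'$ and $U=U\cap G'$, and keep in $\mathcal T$ only the cubes contained in $G'$.
- Otherwise set $U=U\setminus G$, and delete from $\mathcal T$ the cubes contained in $G$.

If $Q$ is now crowded, repeat Step 2.

**Step 3 (stopping test):** Let $\hat r$ be the largest distance from $x$ to a point of its Voronoi cell among the known points. Stop if $\hat r<\infty$ and the ball $B(x,3\hat r)$ is covered by cubes found resolved and contains no known point better than $x$. Otherwise, if a known point outside $Q_0$ is better than $x$, double $R$ and go to Step 0. Otherwise double $\mu$, set $b=1$, and go to Step 1.

**Budget rule:** If an attempt is about to exceed $b$ scans, abandon it, double $b$, and go to Step 1.

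The cube $G$ in Step 2 is a weighted centroid, which exists in every tree. The algorithm does not know $N$, $m$ or $J$.

## 3. Analysis of the method

**Theorem 3.1.** *Let $n\ge2$ and $0<\varepsilon<1$.*

*(i) Suppose that $\{x\in\Omega\cap\mathcal L:f(x)\le f(x_0)\}$ is bounded. For every initial $R$ and every outcome of the random draws, Algorithm 2.1 stops after finitely many calls at a cell minimizer $x_*$. The points found determine radii for which (2), (3) and (4) hold and $x_*\notin R_{out}$.*

*(ii) Suppose that (A1) holds for the initial $R$ and that $mJ\le N^{1-\varepsilon}$. There is a random variable $T$, depending on neither $f$ nor $\Omega$, with*

$$\mathbb E\,T\le C\,(mJ)^{1/n}N^{1-1/n},$$

*such that the algorithm makes at most $T$ calls for every pair $(f,\Omega)$ satisfying (A2).*

The proof rests on two lemmas, in which $R$ and $\mu$ are fixed. Let $h(z)$ be the smallest radius for which $B(z,h(z))$ contains more than $\mu$ points of $\mathcal L$, and put $S(z)=B(z,\frac34h(z))$. The function $h$ is 1-Lipschitz. For $z$ in the closure of a cube $q$, Lemma 2.1 gives

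$$h(z)\le\tfrac72d_q\ \text{ if $q$ is crowded},\qquad h(z)>\tfrac12d_q\ \text{ if $q$ is resolved}. \tag{5}$$

**Lemma 3.2.** *At the end of a phase, $Q$ is not a member of the tree built in that phase, and it is either resolved or $\ell$ generations below the root of that tree. When Step 3 is reached, $S(x)$ is covered by cubes found resolved and contains no point of $\mathcal L\cap Q_0$ better than $x$.*

*Proof:* Every cube deleted from $\mathcal T$ is, from then on, disjoint from $U$ or not contained in $Q$. Since $x\in U\subset Q$, the final $Q$ was never in $\mathcal T$. It is therefore a child of a cube that was cut, and the first claim follows.

Next, suppose that $G$ has been cut, and let $z$ lie in $\Gamma(G)$ or in a resolved child of $G$. Then $z$ is in the closure of a visited resolved cube $q$ with a crowded parent, so $d_q/2<h(z)\le7d_q$. Every $y\in S(z)$ satisfies

$$\|y-z_q\|\le6d_q,\qquad h(y)\ge h(z)/4>d_q/8>\tfrac72\cdot d_q/32 .$$

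The cube of diameter $d_q/32$ containing $y$ has thus been scanned, and it is resolved by (5). So $S(z)$ is covered by cubes found resolved, and $\mathcal L\cap S(z)$ is known.

We now verify the following invariant: *for $z\in U$, no point of $\mathcal L\cap S(z)\cap(Q_0\setminus U)$ is better than $x$.* It holds when $U=Q_0$, and the value of $x$ never increases during an attempt. Suppose that a cut of $G$ reduces $U$ to $U'$. It suffices to consider $z\in U'$ and $y\in\mathcal L\cap S(z)\cap(U\setminus U')$. The segment from $z$ to $y$ meets $\Gamma(G)$ at some $z'$, and

$$\|y-z'\|\le\tfrac34h(z)-\|z-z'\|\le\tfrac34h(z').$$

Hence $y$ was a known point of $U$ when $x$ was updated, and it is not better than $x$.

At Step 3, $x$ is in a resolved child of a cube that was cut, so $S(x)$ is covered as claimed. Its points in $\mathcal L\cap U$ are known and so are not better than $x$. The invariant accounts for those in $Q_0\setminus U$. ■

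Under (A1), a crowded subcube of $Q_0$ has diameter at least $RN^{-J}/6$. All such cubes therefore lie in the first $\Delta$ generations, for an integer $2\le\Delta\le CJ\log N$. Put $M=N/\mu$. The second lemma bounds the part of the cost that sampling cannot detect, summed over all possible cuts.

**Lemma 3.3.** *Under (A1) there is a constant $C_1$ such that, for every integer $j\ge0$,*

$$\mathbb E\sum_G\big(\chi(G)-C_1\chi_j(G)-C_1\log\Delta\big)_+\le CM2^{-j},$$

*where the sum is over all crowded cubes $G\subset Q_0$.*

*Proof:* Call the diameters of mesh cubes *sizes*. Order the points of $\mathcal L\cap B_0$, and use the mesh with $\omega=0$ as a reference. For each such point $y$, let $g_y$ be the largest size at which $y$ is among the first $\mu$ points of its reference cube. It is then among the first $\mu$ at all smaller sizes. The number $g_y$ is not random.

Say that a crowded cube $q\subset Q_0$ *charges* $y$ if $g_y\ge d_q$ and $\|y-z_q\|\le4d_q$. The reference cubes of size $d_q$ that meet $B(z_q,3d_q)$ hold more than $\mu$ points in total, so $q$ charges at least $\mu$ points. It charges at most $C\mu$ points, and each point is charged by at most $C$ cubes of one size.

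Fix $G$ of size $s$, and put $\tau=2^{-j}s$. The parent of a member of $\mathcal C(G)\setminus\{G\}$ is again a member. Hence, if $y$ is charged by members of $\mathcal C(G)$, their sizes are all the sizes in an interval $[\alpha,g]$, where $g=\min(g_y,s)$. Let $k_y$ count those that are at least $\tau$. Summing over the charged points,

$$\mu\chi(G)\le C\sum_y\log_2(2g/\alpha),\qquad\sum_yk_y\le C\mu\chi_j(G).$$

We also have

$$\log_2(2g/\alpha)\le2k_y+\log_2^+\frac{2\min(g,\tau^2/g)}{\alpha}. \tag{6}$$

This is immediate if $\alpha\ge\tau$ or $g<\tau$. In the remaining case it follows from $k_y=\log_2(2g/\tau)$.

Define $\psi_y(s)=\min(g_y,\tau^2/g_y)$ if $g_y<s$, and $\psi_y(s)=\tau/\Delta$ otherwise. A charged point with $g_y\ge s$ is charged by $G$ itself, so there are at most $C\mu$ of them. Replacing the minimum in (6) by $\psi_y(s)$ therefore costs at most $C\mu\log\Delta$ in total.

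Let $\Gamma_s$ be the union of the boundaries of all mesh cubes of size $s/2$. Then $\operatorname{dist}(y,\Gamma_s)\le5\alpha$. For a suitable $C_1$, the term of the lemma indexed by $G$ is thus at most

$$\frac C\mu\sum_y\log_2^+\frac{10\,\psi_y(s)}{\operatorname{dist}(y,\Gamma_s)},$$

and a given $y$ occurs for at most $C$ cubes $G$ of size $s$.

The grid $\Gamma_s$ is uniformly translated, so $\mathbb P(\operatorname{dist}(y,\Gamma_s)\le u)\le Cu/s$. Integrating the tail shows that each logarithm has expectation at most $C\psi_y(s)/s$. Finally, over the $\Delta$ relevant sizes,

$$\sum_s\frac{\psi_y(s)}s\le\sum_s\min\Big(\frac{g_y}s,\frac{4^{-j}s}{g_y}\Big)+2^{-j}\le C2^{-j}.$$

Summing over at most $N$ points completes the proof. ■

*Proof of Theorem 3.1:* **Correctness.** We always have $\hat r\ge r(x)$. If the algorithm stops, $\mathcal L\cap B(x,3r(x))$ is therefore known, and $x$ is a cell minimizer.

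Whenever this set is known, the computed cell agrees with $V(x)$ inside $B(x,\frac32r(x))$, and then everywhere by convexity. In that case $\hat r=r(x)$. A nearest neighbor of $x$ lies within $2r(x)$ and is also known. This determines both radii.

**Termination.** Fix $R$ and $\mu$. The number of crowded subcubes of $Q_0$ is bounded independently of $\omega$. By Lemma 3.2, each belongs to at most one tree during an attempt. It is cut at most once, and its weight costs at most $\lambda^2k\le Cb^{3/4}$ scans. So no attempt is abandoned once $b$ is large.

For fixed $R$, the value of $\mu$ cannot grow forever, since $Q_0$ is resolved when $\mu\ge|\mathcal L\cap B_0|$.

The level set is finite, so some $m$ satisfies the second condition of (A2). If Step 3 is reached with $\mu\ge m$, then $h(x)>4r(x)$ and $B(x,3r(x))\subset S(x)$. By Lemma 3.2 the algorithm either stops or knows a better point outside $Q_0$. Once $B(x_0,R)$ contains the level set and more than $2m$ points, there is no such better point, and $Q_0$ is crowded for all $\mu<2m$. The algorithm then stops with this $R$ and with $\mu<2m$. This proves (i).

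**Two global sums.** For (ii) we may assume that $N$ exceeds a large constant, since increasing $N$ preserves the hypotheses. Fix $\mu<2m$ and put

$$t=(M/J)^{1-1/n},\qquad\text{so that}\qquad Mt^{-1/(n-1)}=Jt .$$

Note that $M/J\ge N^\varepsilon/2$. Let $j$ be the least integer with $2^{j(n-1)}\ge t$, and let $Z_G$ be the corresponding term in Lemma 3.3. Then $\mathbb E\sum_GZ_G\le CJt$.

Put $e(G)=(\chi(G)-C_2\log\Delta)_+$, with $C_2$ large. Since $\chi_{j'}(G)\le C2^{j'(n-1)}$ for every $j'$, Lemma 3.3 gives

$$\mathbb E\sum_G(e(G)-u)_+\le CMu^{-1/(n-1)}\qquad\forall u>0.$$

Here one takes $2^{j'(n-1)}$ comparable to a small multiple of $u$ when $u$ is large, and $j'=0$ otherwise. Define

$$Y_G=(e(G)-t)_++t^{-2}\min(e(G),t)^3.$$

The inequality $\min(e,t)^3\le6\int_0^tu(e-u)_+\,du$ yields $\mathbb E\sum_GY_G\le CJt$. By Markov's inequality, with probability at least $7/8$,

$$\sum_G(Y_G+Z_G)\le CJt. \tag{7}$$

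For any family $\mathcal T$ of crowded cubes, Minkowski's inequality and the bound $v^{1/3}\le t+v/t^2$ give

$$\Big(\sum_{G\in\mathcal T}e(G)^3\Big)^{1/3}\le t+\sum_{G\in\mathcal T}Y_G. \tag{8}$$

**The number of phases and the weights.** Put $I=\lceil A'J\rceil$, and consider an attempt with $b\ge AJt$. The constant $A'$ is chosen large first, and then $A$. In each phase $i\le I$ we have $t\le2^{k(n-1)}\le b/i$. Consequently

$$k\ge j,\qquad\lambda\ge(N^\varepsilon/2)^{1/(4n)},\qquad\ell\ge c\log N,$$

where $c$ does not depend on $A$ or $A'$. Since $\Delta\le CJ\log N$, Lemma 3.2 shows that there are at most $I$ phases.

Regard the samples as drawn in advance for every crowded $G\subset Q_0$ and every $i\le I$. By Bernstein's inequality for the binomial variable $\lambda^2\hat p$, the estimate

$$\tfrac12\big(\chi_k(G)+a/\lambda\big)\le w(G)\le\tfrac32\big(\chi_k(G)+a/\lambda\big) \tag{9}$$

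fails with probability at most $2e^{-\lambda/10}$. There are at most $CN\Delta I\le CN^4$ pairs $(G,i)$, so (9) holds for all of them with probability at least $7/8$.

Call the draws of the attempt *good* if (7) and all instances of (9) hold. This event has probability at least $3/4$ and does not involve $f$ or $\Omega$.

**The cost of a good attempt.** Let $\mathcal T$ be the tree built in phase $i$. It has at most $\lambda$ members. Building it and computing the weights takes at most $C\lambda^3k\le Ca/\sqrt\lambda$ scans.

Since $\chi_j\le\chi_k$ and $\log\Delta\le a/\lambda$, a cut of $G$ takes at most $C(w(G)+Z_G)$ scans. Put $W=\sum_{G\in\mathcal T}w(G)^3$. After a cut, what remains of the tree is empty or is one component left by removing the centroid. Thus the $p$th cube cut satisfies $w(G)^3\le2^{1-p}W$, and the weights of the cubes cut add up to at most $CW^{1/3}$.

By (9) we have $w(G)\le C(e(G)+a/\lambda)$, and then (8) gives

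$$W^{1/3}\le C\Big(t+\sum_{G\in\mathcal T}Y_G+a\lambda^{-2/3}\Big).$$

With $\beta=1/(8(n-1))$ we have $a/\sqrt\lambda\le C(b/i)^{1-\beta}$. The trees of different phases are disjoint, so by (7) the attempt needs at most

$$CJt+C\sum_{i\le I}(b/i)^{1-\beta}\le CJt+Cb\,(I/b)^\beta\le C(A^{-1}+A^{-\beta})\,b$$

scans. This is less than $b$ for large $A$, so the attempt is not abandoned.

**Summation.** Take independent draws in advance for all pairs $(\mu,b)$. Let $b_\mu$ be the first power of two that is at least $AJt$ and has good draws. Then $\mathbb E\,b_\mu\le2AJt\sum_{p\ge0}2^p4^{-p}=4AJt$. For every $(f,\Omega)$ satisfying (A2), the number of calls is at most $T=C\sum_\mu\mu b_\mu$, where $\mu$ ranges over the powers of two below $2m$. Since $\mu Jt=(\mu J)^{1/n}N^{1-1/n}$, part (ii) follows. ■

The proof also shows that a radius which is too small is left before $\mu$ reaches $2m$. The cost estimate uses only the first sentence of (A1), which remains true for smaller radii. Starting from $2^{-p}R$ therefore multiplies the bound by at most $p+1$.

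## 4. Worst-case examples

We now show that randomization is necessary and that the bound in Theorem 3.1(ii) cannot be improved. An algorithm that stops is regarded as calling at its output from then on. Its *cost* is the number of calls up to the first one that returns a cell minimizer.

**Theorem 4.1.** *Let $n\ge2$ and $0<\varepsilon<1$. Suppose that $m$ and $N$ exceed suitable constants and that $mJ\le N^{1-\varepsilon}$. The following statements hold with $\Omega=\mathbb R^n$, even for algorithms that are told $R,N,m,J$.*

*(i) Every deterministic algorithm has cost at least $cN$ on some instance satisfying (A1) and (A2).*

*(ii) For every randomized algorithm there are $\mathcal L$ and $R$ satisfying (A1) such that*

$$\mathbb E\,\sup_f\,\mathrm{cost}\ \ge\ c\,(mJ)^{1/n}N^{1-1/n},$$

*where the supremum is over the functions satisfying (A2).*

*Proof:* We take $x_0=0$, regard it as already returned, and settle ties lexicographically. Apart from $R,N,m,J$, the symbols introduced below are local to this proof.

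**Chains.** A *chain* is a finite sequence $y_0=0,y_1,\dots$ in $\mathcal L$ with $\|y_{i+1}-y_i\|\le3r(y_i)$. Its last point is its *head*. Define $f(y)=-\max\{i:y_i=y\}$ on the chain and $f(y)=\|y\|$ elsewhere.

The head is the only cell minimizer. Indeed, every other point of the chain has a better successor. For $y\in\mathcal L$ off the chain, the segment from $y$ to $0$ leaves $V(y)$ at a point $z\ne0$ that also lies in a cell $V(y')$ with $y'\ne y$. Then $\|y'-y\|\le2r(y)$ and $\|y'\|<\|z\|+\|z-y'\|=\|y\|$.

The level set of $f$ consists of the points of the chain. Appending points that have not yet been returned changes no earlier answer, so an adversary can build the chain while the algorithm runs.

**The game.** We adapt the adversary of Llewellyn, Tovey and Trick [8]. The vertices of a grid graph represent disjoint finite sets of points, called *fibers*. A fiber is *spent* when all its points have been returned. The unspent fibers will have a *main* component $\mathcal M$, which is the infinite one or the one with more than half of all vertices.

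The adversary keeps the fiber of the head adjacent to a vertex of $\mathcal M$. Suppose that a call is about to spend $v\in\mathcal M$ and destroy this property. Before answering, the adversary takes a shortest path in $\mathcal M$ from a neighbor of the head's fiber to $v$, and appends one unreturned point from each fiber on it.

The new main component is a component of $\mathcal M-v$, so it is adjacent to $v$. The rest of the path lies in a different component of $\mathcal M-v$. Thus all appended fibers are outside the new main component.

When the last game ends, one more unreturned point is appended, from an adjacent fiber of $\mathcal M$. No call made so far has then returned a cell minimizer.

**Part (i).** Answer $T=\lfloor cN\rfloor$ calls as if the set were $\mathbb Z^n$, using the single points of $\mathbb Z^2\times\{0\}$ as fibers.

The chain has length at most $CT$. To see this, consider a shortest path in a finite component $D$ of unspent vertices. It meets each maximal horizontal or vertical run of $D$ in one connected piece, and each of its steps enters a new run. Its length is therefore at most the number of edges leaving $D$. These edges end at spent vertices, and the components used at different times are disjoint.

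Let $\mathcal L$ consist of the returned points, the chain points with their $2n$ lattice neighbors, the points $0,e_1,\dots,2me_1$, and $N\mathbb Z^n$. All answers remain valid, and chain points have $r=\sqrt n/2$. Conditions (A1) and (A2) hold with $R=N$ if $c$ is small.

**Part (ii): the set.** For integers $\nu,K\ge1$ with $\nu K\le mJ$, to be chosen below, put $s=\lfloor c(N/(\nu K))^{1/n}\rfloor$. Then $s$ is at least a constant multiple of $N^{\varepsilon/n}$. Let

$$\Lambda=\mathbb Z^{n-1}\times\tfrac1{2\nu}\mathbb Z,\qquad\Pi=\Lambda\cap[-1,s+1]^n.$$

The fiber of $v\in\{0,\dots,s-1\}^n$ is $\{v+ie_n/(2\nu):0\le i<\nu\}$. Points in adjacent fibers are within $3/2$ of each other.

We hide a small copy of $\Pi$ inside $\Pi$, together with a path leading to it. Put $A=10n$ and $\theta=1-1/(2A)$. Let $p$ be the least integer with $\zeta:=A\theta^p\le N^{-3}$, so that $p\le C\log N$. Draw $\xi$ uniformly from $\Lambda\cap[s/3,2s/3]^n$. The set $F(\xi)$ consists of

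- the copy $\xi+\zeta\Pi$;
- the points $u_i=\xi-A\theta^ie_n$, for $0\le i\le p$;
- for each $i<p$, the *guards* $u_i-\zeta^2e_1$ and $u_i+\zeta^4\theta^{-i}e_1\pm\zeta^2e_l$, for $2\le l\le n$.

Set $\mathcal L_1=\Lambda$ and $\mathcal L_2=\mathcal L_1\cup F(\xi)$. Repeat the construction in the coordinates of the newest copy, with an independent $\xi$ each time, until $\mathcal L=\mathcal L_K$ is reached.

We check which points can be used in a chain, working in the coordinates of one copy. Near this copy, the points of earlier construction steps that do not belong to it are the previous points $u_i$ and their guards. These lie in $\{z_n\le-1\}$.

(a) Let $y$ be a fiber point such that either $\|y-\xi\|>A+2$, or $y_1=\xi_1+1$ and $\|y-\xi\|\ge A/2$. In the last copy, let $y$ be any fiber point. The open ball of radius $1/2$ about $y+e_1/2$ misses $\mathcal L$, and all $2n$ lattice neighbors of $y$ are present. Hence $1/2\le r(y)\le\sqrt n/2$. The ball $B(y,4r(y))$ stays at distance at least $A/4$ from $\xi$. It contains at most $C\nu$ points of $\Pi$ and $C$ other points.

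(b) For $i<p$, the open ball of radius $\theta^i/2$ about $u_i+\theta^ie_1/2$ misses $\mathcal L$. The guards confine $V(u_i)-u_i$ to

$$-\zeta^2/2\le z_1\le(\theta^i+\zeta^4\theta^{-i})/2,\qquad|z_l|\le\zeta^2\quad(l\ge2).$$

Hence $\|u_{i+1}-u_i\|=\theta^i/2\le r(u_i)\le\theta^i$. The ball $B(u_i,4\theta^i)$ contains at most $C\nu$ points of $\Pi$, and at most $C$ points $u_{i'}$ and guards. It meets $\xi+\zeta\Pi$ only if its radius is at most $\zeta$, and then it contains at most $C\nu$ further points.

(c) The point $u_p$ is the point $-e_n$ of the next copy. The argument of (a), with $u_{p-1}$ as lower neighbor, gives $\zeta/2\le r(u_p)\le\sqrt n\,\zeta/2$ and the same count.

Thus a chain may move between points of type (a) in adjacent fibers, and along $u_0,\dots,u_p,\xi$. Such a chain satisfies (A2) with $R=2\sqrt ns$, provided that $\nu=\lfloor m/C\rfloor$ with $C$ large.

We have $|\mathcal L\cap B_0|\le CK(\nu s^n+\log N)\le N$, and $B(0,R)$ contains at least $\nu s^n>2m$ points. All coordinates have the common denominator $2\nu(2A)^{4p(K-1)}\le2\nu N^{C_3(K-1)}$, for an integer constant $C_3$. Since $2\nu R\le N$, condition (A1) holds for $K=1+\lfloor(J-1)/C_3\rfloor$.

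**Part (ii): the stages.** Fix the random choices of the algorithm, and put $T=\lfloor\eta\nu s^{n-1}\rfloor$ for a small constant $\eta$. In stage $j$ the adversary plays the game on the $j$th copy, with the head initially at its origin, and answers as if the set were $\mathcal L_j$.

Within $T$ calls at most $2\eta s^{n-1}$ fibers are spent. Join two independent uniform vertices by changing their coordinates in order. This path meets a given vertex with probability at most $n/s^{n-1}$. Hence a main component exists and contains at least $(1-2n\eta)s^n$ vertices.

For $j<K$, let $H$ be the set of vertices $v$ with $\|v-\lfloor\xi\rfloor\|_\infty\le2A$. A call at $z$ is *revealing* if $\|z-y\|\le\operatorname{dist}(z,\mathcal L_j)$ for some $y\in\mathbb R^n$ within $N^{-2}$ of some $u_i$. All of $F(\xi)$ and $\mathcal L\setminus\mathcal L_j$ lies within that distance of the $u_i$. So a call that is not revealing is answered correctly for $\mathcal L$, and it returns no point of those two sets.

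Stage $j<K$ ends just before the first call that is revealing or would remove a vertex of $H$ from $\mathcal M$, and at the latest after $T$ calls. At that moment $H\subset\mathcal M$, and the chain has avoided $H$. The adversary extends the chain by unreturned points along the following route:

1. through $\mathcal M$ to the outer layer of $H$;
2. along this connected layer to the fiber $\lfloor\xi\rfloor+e_1-2Ae_n$;
3. straight to the fiber $\lfloor\xi\rfloor+e_1-Ae_n$, whose points are within $\sqrt2$ of $u_0$;
4. along $u_0,\dots,u_p,\xi$.

All these steps are allowed by (a)–(c). The next call belongs to stage $j+1$. Stage $K$ lasts $T$ calls.

It remains to show that each stage $j<K$ lasts $T$ calls with probability at least $1/2$. Condition on the earlier stages, and imagine stage $j$ played for $T$ calls without interruption. This play is independent of $\xi$. Its final main component therefore fails to contain $H$ with probability at most $C\eta$.

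Suppose that one of its calls $z$ is revealing, with witness $y$ near $u_i$. The set of points at least as close to $y$ as to $\Pi$ is convex and contains $y$. Its intersection with $[0,s]^n$ lies within $\sqrt n/2$ of $y$, and so the whole set does. Thus $\|z-u_i\|\le C$. Comparing $y$ with the point of $\Pi$ on the line $\xi+\mathbb Re_n$ nearest to $z$ gives

$$|z_n-(u_i)_n|^2\le(4\nu)^{-2}+CN^{-2}\le C\nu^{-2}.$$

For given $z$ and $i$, this leaves at most $C$ positions for $\xi$, out of at least $c\nu s^n$. The probability of a revealing call is therefore at most $CT(p+1)/(\nu s^n)\le C(\log N)/s$.

For small $\eta$ and large $N$, the two probabilities add up to at most $1/2$. The expected cost is thus at least

$$KT/2\ge c(\nu K)^{1/n}N^{1-1/n}\ge c(mJ)^{1/n}N^{1-1/n}.$$

Now average over the random choices of the algorithm. One of the finitely many possible sets $\mathcal L$ attains the bound. ■

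## 5. Discussion and open issues

Theorem 3.1 supplies the missing condition (4) and the stopping rule asked for in [10], under a bounded level set and orthogonal projection. It does so with a new method, and makes no claim about the polling scheme of [10].

Several earlier results are close to ours. The covering step of Bouchet, Audet and Bourdin [5] gives local optimality for a class of discontinuous functions, but only in the limit of dense sampling. The discrete direct search methods of [3, 7] work on a lattice that is known. The reconstruction results of [4, 6] recover a finite hidden set with a number of calls linear in its size. Finite termination alone can be derived from that technique, so the main contribution here is Theorem 3.1(ii) together with Theorem 4.1.

The use of separators for local search is due to Llewellyn, Tovey and Trick [8]. Miller, Teng, Thurston and Vavasis [9] found separators of size $O(m^{1/n}N^{1-1/n})$ for $m$-nearest-neighbor graphs. Both works start from a known graph or point set. In the range $mJ\le N^{1-\varepsilon}$, our results show that the same order can be reached on a hidden set when $J$ is bounded. They also show that this requires randomization, and that for guarantees of the kind in Theorem 3.1(ii) a wider range of scales costs a factor of exact order $J^{1/n}$.

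Some questions remain.

- In Theorem 4.1(ii) the objective may depend on the random draws, exactly as in Theorem 3.1(ii). We prove no matching lower bound for an objective fixed beforehand. On a known grid, order $\sqrt N$ evaluations then suffice [1], and this is optimal for $n\ge4$ [11]. Is that rate possible on a hidden set?
- Our constants grow at least exponentially with $n$, and we have not tested the method numerically. Which classes of sets allow a milder dependence on the dimension?
- Lemma 2.1 uses exact nearest points. What can be certified for other rounding rules?

## References

[1] D. Aldous, *Minimization algorithms and random walk on the d-cube*, Ann. Probab., 11 (1983), pp. 403–413.

[2] S. Arora, *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems*, J. ACM, 45 (1998), pp. 753–782.

[3] C. Audet, S. Le Digabel, and C. Tribes, *The mesh adaptive direct search algorithm for granular and discrete variables*, SIAM J. Optim., 29 (2019), pp. 1164–1189.

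[4] H. Black and G. So, *Learning nearest-neighbor maps from adaptive queries*, arXiv:2608.07352, 2026.

[5] P.-Y. Bouchet, C. Audet, and L. Bourdin, *Convergence towards a local minimum by direct search methods with a covering step*, arXiv:2401.07097, 2024.

[6] S. Har-Peled, N. Kumar, D. M. Mount, and B. Raichel, *Space exploration via proximity search*, Discrete Comput. Geom., 56 (2016), pp. 357–376.

[7] G. Liuzzi, S. Lucidi, and F. Rinaldi, *An algorithmic framework based on primitive directions and nonmonotone line searches for black-box optimization problems with integer variables*, Math. Program. Comput., 12 (2020), pp. 673–702.

[8] D. C. Llewellyn, C. Tovey, and M. Trick, *Local optimization on graphs*, Discrete Appl. Math., 23 (1989), pp. 157–178.

[9] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis, *Separators for sphere-packings and nearest neighbor graphs*, J. ACM, 44 (1997), pp. 1–29.

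[10] L. N. Vicente, *Implicitly and densely discrete black-box optimization problems*, Preprint 08–48, Department of Mathematics, University of Coimbra, 2008.

[11] S. Zhang, *(Almost) tight bounds for randomized and quantum local search on hypercubes and grids*, arXiv:quant-ph/0504085, 2005.
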